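# Early-Stopped Discrete Diffusion Misses the Minimax KL Rate by an Amount Determined by Error-Correcting Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Yoon and Chakraborty (2026) showed that early-stopped uniform discrete diffusion learns distributions on $[K]^d$ with effective support size at most $s$ within a factor $\log n$ of the minimax Kullback–Leibler (KL) rate. They left open whether this gap can be closed. We show that it cannot be closed for their estimator, and we determine its size. We compute the worst-case risk up to universal constants for all $K,d,n,s$ and every stopping time. For $s\le K^{d/2}$, the best data-dependent stopping time has risk of order $\frac{sd}{n}\log(Kn/s)$, while the minimax rate is $\frac{sd}{n}\log K$. Under a mild condition on $s$, no other tokenwise noising kernel does better, even one learned from the data. We also find the exact tradeoff between the risk and the accuracy with which a model fits its training objective. Finally, we identify the leading constant. For fixed $K$, $s=K^{Rd}$ and $d,n/s\to\infty$, the optimal risk of tokenwise diffusion divided by $\frac{sd}{n}\log(n/s)$ has upper limit equal to the best relative distance of $K$-ary codes of rate $R$. Evaluating this constant is therefore equivalent to the asymptotic rate–distance problem of coding theory.

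## 1 Introduction

A discrete diffusion model generates a sequence by reversing a Markov process that corrupts each token independently (Austin et al., 2021; Lou et al., 2024). If training and sampling are exact, the model reproduces its training set, and its KL risk is typically infinite. Stopping the reverse process at a time $\delta>0$ makes the risk finite. The output is then the noised empirical distribution $\widehat P_\delta$, which gives positive mass to every sequence.

Yoon and Chakraborty (2026), hereafter [YC], studied how well this mechanism generalizes. Over distributions on $[K]^d$ with effective support size at most $s$, they showed that the minimax KL risk from $n$ samples has order $\frac sn\log(eK^d/s)$. They also showed that a trained model stopped at $\delta=1/n$ attains this rate up to a factor $\log n$. Their total variation bound has no such factor, and they list the KL gap as an open problem.

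The minimax rate can be reached by other means. Absolute discounting and adaptive additive smoothing both attain it (Falahatgar et al., 2017; Mourtada, 2026), and Blunda et al. (2026) realize additive smoothing as a diffusion model by regularizing the training loss. These results do not say whether a change of objective is needed. The gap might instead come from the analysis, the stopping time, or the choice of uniform noise. We therefore ask:

> *What is the smallest KL risk of a diffusion model that fits its training objective, when the stopping time and the tokenwise noise are chosen optimally?*

**Summary of contributions.** Our answers involve the Gilbert–Varshamov radius $r$, the least positive radius at which $s$ Hamming balls have total volume at least $K^d$.

- **The risk at every stopping time.** Theorem 2 gives matching upper and lower bounds for all parameter values. In particular, the trained sampler of [YC] has worst-case risk of order $\frac sn\{\log(eK^d/s)+r\log n\}$. For bounded $K$ and $s\le K^{d/2}$, it loses the full factor $\log n$.

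- **A sharp limit for all fitted models.** Consider all models within KL divergence $\varepsilon$ of a noised empirical distribution. Theorem 4 shows that the best worst-case risk among them has order
$$
\frac sn\left[\log\frac{eK^d}{s}+\min\left\{r\log\frac ns,\ \log_+\frac{s}{n\varepsilon}\right\}\right].
$$
The architecture, sampler and stopping rule are arbitrary. For $2K\le s\le K^{d-1}/d$, so are the noising kernels at the $d$ positions.

- **The leading constant.** Theorem 5 identifies the leading constant with the rate–distance function of $K$-ary codes. It also shows that uniform noise attains the best constant among all tokenwise kernels. The hardest distributions place their rare sequences on optimal codes.

## 2 Background and Problem Setting

**Notations.** Write $m=K^d$, let $\pi$ be the uniform distribution on $[K]^d$, and let $d_H$ be Hamming distance. A Hamming ball of radius $j$ has $V(j)=\sum_{i\le j}\binom di(K-1)^i$ elements. Logarithms are natural unless a base is shown, and $\log_+u=\max\{\log u,0\}$. Constants in $\lesssim$ and $\asymp$ are universal unless stated otherwise.

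### 2.1 Statistical Setup

Throughout, $K,d,n\ge2$ and $2\le s\le\min\{n,m\}$. We observe $n$ i.i.d. draws from a distribution in
$$
\mathcal P_s=\{P_0:\mathfrak s_n(P_0)\le s\},\qquad \mathfrak s_n(P_0)=\sum_x\min\{nP_0(x),1\}.
$$
Let $N_x$ be the count of $x$, let $\widehat P_0(x)=N_x/n$, and let $S$ be the set of observed states. If $Y\sim P_0$ is a fresh draw, then summing over states gives
$$
\mathbb E|S|\le s,\qquad \mathbb P(Y\notin S)\le s/n. \tag{1}
$$
We use the three parameters
$$
\kappa=\frac sn,\qquad \Lambda=\log\frac{em}{s},\qquad r=\min\{j\ge1: sV(j)\ge m\}.
$$
The worst-case risk of a possibly randomized estimator $Q$ is $\mathcal R(Q)=\sup_{P_0\in\mathcal P_s}\mathbb E\,\mathrm{KL}(P_0\|Q)$. By [YC, Theorem 8],
$$
\inf_Q\mathcal R(Q)\asymp\kappa\Lambda. \tag{2}
$$

### 2.2 Diffusion Models and Fitted Estimators

**Forward process.** By time $\delta$, uniform diffusion has changed each token with probability $p_\delta=(1-1/K)(1-e^{-\delta})$. Its transition matrices form a symmetric semigroup,
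$$
\mathbf P_\delta(x,y)=(1-p_\delta)^{d-j}\left(\frac{p_\delta}{K-1}\right)^j,\qquad j=d_H(x,y),
$$
whose entries are nonincreasing in $j$. Put $\widehat P_\delta=\widehat P_0\mathbf P_\delta$ and $\mathcal W_{\rm unif}=\{\mathbf P_\delta:0\le\delta\le\infty\}$. Changing the noise schedule only reparametrizes this family.

**Tokenwise kernels.** Let $\mathcal W_{\rm tok}\supset\mathcal W_{\rm unif}$ consist of all kernels $\mathbf W(x,y)=\prod_iW_i(x^i,y^i)$, where the $W_i$ are arbitrary $K\times K$ stochastic matrices. This class includes position-dependent schedules, unigram noise, and Gaussian noise on token embeddings followed by tokenwise rounding. It also includes masking when the remaining masks are filled independently of the context.

**Definition 1 (Fitted estimator).** An estimator $Q$ is *$\varepsilon$-fitted* to a family $\mathcal W$ if, for every realization, some $\mathbf W\in\mathcal W$ satisfies $\mathrm{KL}(\widehat P_0\mathbf W\|Q)\le\varepsilon$. Let $\mathcal M_{\rm unif}(\varepsilon)$ and $\mathcal M_{\rm tok}(\varepsilon)$ be the infima of $\mathcal R(Q)$ over the estimators that are $\varepsilon$-fitted to $\mathcal W_{\rm unif}$ and $\mathcal W_{\rm tok}$, respectively.

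Standard sampler guarantees produce estimators of this kind. When [YC, Assumption 2] is applied to $\widehat P_0$, it bounds $\mathrm{KL}(\widehat P_\delta\|Q)$ by a constant times the sum of the sampler error and the excess training loss over the exact empirical score. For the trained sampler of [YC, Theorem 6], the proof of that theorem shows that, for every sample,
$$
\mathrm{KL}(\widehat P_{1/n}\|Q)\le C\left(\frac{1-e^{-1/n}}{K}\right)^d. \tag{3}
$$

### 2.3 Error-Correcting Codes

For $1<t\le K^d$, let $\mathsf D(d,t)$ be the largest minimum distance of a subset of $[K]^d$ with at least $t$ elements. The *rate–distance function* is
$$
\Delta_K(R)=\limsup_{d\to\infty}\frac{\mathsf D(d,K^{Rd})}{d}\quad(0<R<1),\qquad \Delta_K(0)=1-\frac1K.
$$
We use two classical bounds (van Lint, 1999, Chapter 5). The Gilbert–Varshamov bound gives $\Delta_K(R)\ge h_K^{-1}(1-R)>0$, where $h_K$ is the $K$-ary entropy function. The Plotkin bound gives $\mathsf D(d,t)\le(1-1/K)\,d\,t/(t-1)$.

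## 3 Statistical Limits

### 3.1 Exact Rate at Every Stopping Time

We begin with a deterministic stopping time. Upper bounds are proved in Appendix B and lower bounds in Appendix C.

**Theorem 2 (KL risk of early stopping).** *For every $\delta>0$,*
$$
\mathcal R(\widehat P_\delta)\asymp d\min\{\delta,\log K\}+\kappa\Lambda+\kappa r\log_+\frac{r}{d\delta}.
$$

**Corollary 3 (Risk of the trained sampler).** *Every estimator satisfying (3) has*
$$
\mathcal R(Q)\asymp\kappa(\Lambda+r\log n),
$$
*with constants depending only on $C$.*

**Interpretation of the rate.** The first term in Theorem 2 is the cost of corrupting frequent sequences. The last is the cost of reaching unseen ones, which can have total mass of order $\kappa$ and lie $r$ edits away from the sample. The choice $\delta=\kappa r/d$ minimizes the sum up to constants and gives $\kappa\{\Lambda+r\log(n/s)\}$.

For $s\le K^{d/2}$ we have $r\asymp d$ and $\Lambda\asymp d\log K$, so the rates are as follows.

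| Quantity | Order, in units of $sd/n$ |
|---|---|
| Minimax risk | $\log K$ |
| Risk at the best stopping time | $\log K+\log(n/s)$ |
| Risk of the sampler of [YC] | $\log K+\log n$ |
| Upper bound stated in [YC] | $\log K\cdot\log n$ |

In this range, the sampler of [YC] is minimax optimal if and only if $n\le K^{O(1)}$. A gap also remains over the whole simplex. If $s=K^d\le n$, then $r=\Lambda=1$, and the best stopping time has risk of order $(K^d/n)\log(en/K^d)$.

**Comparison with existing bounds.** The estimator $\widehat P_\delta$ is the categorical kernel estimator of Aitchison and Aitken (1976). Hall (1987) showed that kernel tails strongly affect the KL loss of continuous density estimators, and Theorem 2 quantifies a related effect in Hamming space. Distance to the support also organizes the small-noise expansions of Müller et al. (2026).

The proof of [YC, Lemma A.11] uses the observation nearest to each unseen state. An intermediate bound there already implies the upper bound in the third row of the table. To cover all $s$, we must account for the joint contribution of many observations (Lemma B.2). The lower bounds of [YC] and of Cho and Wu (2026) apply to all estimators, so they do not separate diffusion from other methods.

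### 3.2 Minimax Rate among Fitted Models

We now let the kernel depend on the data and allow an imperfect fit. We interpret $\log_+(\kappa/0)$ as $\infty$.

**Theorem 4 (Tradeoff between fit and risk).** *For every $\varepsilon\ge0$,*
$$
\mathcal M_{\rm unif}(\varepsilon)\asymp\kappa(\Lambda+\Gamma),\qquad \Gamma:=\min\left\{r\log\frac1\kappa,\ \log_+\frac\kappa\varepsilon\right\}.
$$
*If $2K\le s\le K^{d-1}/d$, then also $\mathcal M_{\rm tok}(\varepsilon)\asymp\kappa(\Lambda+\Gamma)$.*

**Interpretation of the tradeoff.** At $\varepsilon=0$, the theorem shows that neither a data-dependent stopping time nor a learned tokenwise kernel improves the rate of uniform noise at $\delta=\kappa r/d$. For $s\le K^{d/2}$, an estimator that is $\varepsilon$-fitted to $\mathcal W_{\rm unif}$ can be minimax optimal if and only if
$$
n/s\le K^{O(1)}\qquad\text{or}\qquad \varepsilon\ge\kappa K^{-O(d)}.
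$$
The tolerance in (3) is at most $C(Kn)^{-d}$, so it violates the second condition when $\log n/\log K\to\infty$. Loosening the tolerance cannot repair a guarantee that is to hold for *every* $\varepsilon$-fitted estimator, because the exact fit is always one of them.

The gap can decide consistency. Take $K=2$, $s=d$ and $n=\lceil d^2\sqrt{\log d}\,\rceil$. The minimax risk tends to zero like $1/\sqrt{\log d}$, whereas $\mathcal M_{\rm tok}(0)\asymp\sqrt{\log d}$ diverges.

**Comparison with regularized diffusion.** The estimator of Blunda et al. (2026) mixes $\widehat P_0$ with $\pi$. With mixing weight of order $\kappa$ it is $O(\kappa)$-fitted, and we use the same classical mixture for one of the upper bounds in Theorem 4. The lower bound shows when a departure from the empirical score is necessary, and how large it must be. Farghly et al. (2026) prove that continuous diffusion models cannot both overfit and generalize without very large samples. Theorem 4 gives matching rates for an analogous discrete question.

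### 3.3 The Leading Constant

The next theorem is proved in Appendix D.

**Theorem 5 (Leading constant).** *Fix $K\ge2$, $R\in[0,1)$ and $\beta\in(0,\infty]$. Let $s=s_d$ and $n=n_d$ satisfy $s\to\infty$, $n/s\to\infty$ and $d^{-1}\log_Ks\to R$ as $d\to\infty$. Put $\varepsilon=(s/n)^{\beta d}$, with $\varepsilon=0$ when $\beta=\infty$. Then*
$$
\limsup_{d\to\infty}\frac{\mathcal M_{\rm tok}(\varepsilon)}{\frac{sd}{n}\log\frac ns}
=\limsup_{d\to\infty}\frac{\mathcal M_{\rm unif}(\varepsilon)}{\frac{sd}{n}\log\frac ns}
=\min\{\beta,\Delta_K(R)\}.
$$
*For $\beta\ge\Delta_K(R)$, this value is attained by $\widehat P_{s/n}$. For $R=0$, both upper limits are limits.*

**Interpretation of the constant.** When $s$ is subexponential in $d$, the constant is explicit:
$$
\mathcal M_{\rm tok}(0)=(1+o(1))\left(1-\frac1K\right)\frac{sd}{n}\log\frac ns .
$$
For $0<R<1$, the value of $\Delta_K(R)$ is a long-standing open problem; see Barg (2026) for recent progress in the binary case. By Theorem 5, every upper or lower bound on the statistical constant is a bound on codes, and conversely. For $K=2$, the constant equals $h_2^{-1}(1-R)$ if and only if the Gilbert–Varshamov bound is asymptotically tight at rate $R$. If $K\ge49$ is the square of a prime power, the codes of Tsfasman, Vlăduţ and Zink (1982) show that the constant strictly exceeds $h_K^{-1}(1-R)$ on an interval of rates.

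## 4 Conclusion

The logarithmic gap in the KL guarantee for early-stopped diffusion is a property of the estimator. Tokenwise noise must be weak enough to preserve frequent sequences, and it then pays $\log(n/s)$ for each edit needed to reach an unseen one. Optimal codes determine how many edits can be needed. Our lower bounds exceed the minimax rate only for very accurate fits, which include the exact model and the trained model of [YC]. They leave open whether the implicit regularization of practical networks removes the gap. They also do not cover context-dependent noise.

# Appendices

## A Preliminary Results

### A.1 Auxiliary Results for KL Divergence

**Lemma A.1.** *Let $\mu,\nu$ be distributions, $A$ an event, $x$ a state, and $J=\mathrm{KL}(\mu\|\nu)$.*

*(a) $J\ge\mu(A)\log\dfrac{\mu(A)}{e\,\nu(A)}$.*

*(b) $\nu(A)\le2\mu(A)+2J$ and $\mu(A)\le2\nu(A)+2J$.*

*(c) If $\mu(x)\ge1-\alpha$ with $\alpha\le1/8$, then $J\ge\frac12\log\frac1{\nu(x)}-\alpha$.*

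*(d) If $w>0$, $\mu(x)\le e^{-2w}$ and $J<we^{-2w}/8$, then $\nu(x)<e^{-w}$.*

*Proof.* Put $u=\mu(A)$ and $v=\nu(A)$, with $A=\{x\}$ in (c) and (d). Data processing and the Hellinger lower bound give
$$
J\ge \mathrm{kl}(u,v):=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}\ge(\sqrt u-\sqrt v)^2+(\sqrt{1-u}-\sqrt{1-v})^2 .
$$
Part (a) follows from $(1-u)\log(1-u)\ge-u$. Part (b) follows from $|\sqrt u-\sqrt v|\le\sqrt J$.

For (c), write $u=1-a$ and $v=e^{-w}$; the cases $w\in\{0,\infty\}$ are trivial. Since $1-v\le w$ and $a\log(a/w)\ge-w/e$,
$$
J\ge(1-a)w-a+a\log(a/w)\ge(1-a-1/e)w-a\ge w/2-\alpha .
$$

For (d), put $t=e^{-w}$ and suppose $v\ge t$. Monotonicity of $\mathrm{kl}$ gives
$$
J\ge\mathrm{kl}(t^2,t)\ge(t-t^2)^2\left(\frac1{4t}+\frac1{4(1-t^2)}\right)\ge\frac{t(1-t)}8\ge\frac{we^{-2w}}8,
$$
a contradiction. ∎

Part (a) and $\log(128e)<6$ imply that
$$
P_0(A)\ge\frac\kappa{128},\quad Q(A)\le\kappa e^{-g}\quad\Longrightarrow\quad \mathrm{KL}(P_0\|Q)\ge\frac{\kappa(g-6)}{128}. \tag{A.1}
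$$

### A.2 Hamming Balls and the Forward Process

**Lemma A.2.**

*(a) We have $sV(r-1)\le m$, $(r-1)\log K\le\Lambda$, $r\lesssim\Lambda$ and $d\lesssim s\Lambda$. If $r\ge2$, then $r\log(d/r)\le2\Lambda$.*

*(b) For every integer $\ell\ge0$, $V(3(r+\ell))\ge\min\{m,2^\ell m/s\}$.*

*(c) If $s\le K^{d/2}$, then $d/20<r\le d$.*

*Proof.* For $1\le j\le d$ we have the standard bounds
$$
\max\left\{K^j,\left(\frac{d(K-1)}j\right)^j\right\}\le V(j)\le\left(\frac{edK}j\right)^j. \tag{A.2}
$$
The inequality $sV(r-1)\le m$ follows from the definition of $r$ and from $s\le m$. The rest of (a) follows from (A.2), $\Lambda\ge1$ and $s\log(em/s)\ge\log(em)$.

Part (b) is trivial if $3(r+\ell)\ge d$. Otherwise, consecutive spheres up to radius $r+\ell$ have size ratio $(d-i)(K-1)/(i+1)\ge2$. Hence $V(r+\ell)\ge2^\ell V(r)\ge2^\ell m/s$.

For (c), $r\le d/20$ would give $V(r)\le(20eK)^{d/20}\le K^{7d/20}<m/s$, a contradiction. ∎

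If $Z$ has independent coordinates and $\sum_i\mathbb P(Z^i\ne x^i)\le\lambda$, then a union bound over sets of $k$ coordinates gives
$$
\mathbb P\{d_H(Z,x)\ge k\}\le\lambda^k/k!\le(e\lambda/k)^k,\qquad k=1,2,\dots \tag{A.3}
$$
Finally, with $t=\max\{e^{-\delta},1/K\}$, we have $t\le1-p_\delta\le\min\{2t,(1+t)/2\}$. Therefore
$$
-\log(1-p_\delta)\asymp\min\{\delta,\log K\}. \tag{A.4}
$$

## B Proofs of the Upper Bounds

### B.1 Observed and Unobserved States

The first lemma is a variant of the decomposition in [YC, Lemma A.11].

**Lemma B.1.** *Let $P_0\in\mathcal P_s$ and let $Y\sim P_0$ be a fresh draw. Suppose that a positive data-dependent function $G$ satisfies $nQ(y)\ge G(y)\max\{N_y,1\}$ for all $y$. Then*
$$
\mathbb E\,\mathrm{KL}(P_0\|Q)\le3\kappa+\mathbb E\log\frac1{G(Y)} .
$$

*Proof.* It suffices to bound $\sum_yP_0(y)\,\mathbb E\log(\lambda_y/\max\{N_y,1\})$ by $3\kappa$, where $\lambda_y=nP_0(y)$. Terms with $\lambda_y<1$ are nonpositive. For each of the at most $s$ other terms, the binomial law gives
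$$
\mathbb E\frac1{\max\{N_y,1\}}\le\mathbb E\left[\frac1{N_y+1}+\frac3{(N_y+1)(N_y+2)}\right]\le\frac1{\lambda_y}+\frac3{\lambda_y^2}.
$$
Since $\log u\le u-1$, such a term is at most $3P_0(y)/\lambda_y=3/n$. ∎

The next lemma shows that the points of any set receive substantial mass from one another. Its proof replaces the kernel by a positive semidefinite minorant, a device from linear programming bounds for codes and energies (Delsarte, 1973; Cohn and Zhao, 2014).

**Lemma B.2.** *Let $0<u=d\delta\le r$ and let $\mathcal C\subseteq[K]^d$ have $k\ge2$ elements. Put $F(y)=\sum_{x\in\mathcal C\setminus\{y\}}\mathbf P_\delta(x,y)\le1$. Then*
$$
\sum_{y\in\mathcal C}\log\frac1{F(y)}\lesssim(k+s)\left(\Lambda+r\log\frac ru\right).
$$

*Proof.* For $1\le j\le d$, let $\mathbf A_j(x,y)=\mathbf 1\{d_H(x,y)\le j\}/V(j)$. Since $\delta\le1$, we have $p_{\delta/2}\ge\delta/6$ and $1-p_{\delta/2}\ge e^{-\delta/2}$. By (A.2), $\mathbf P_{\delta/2}\ge e^{-u/2}(u/(6j))^j\mathbf A_j$ entrywise. Taking matrix squares gives the entrywise bound
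$$
\mathbf P_\delta\ge c_j\mathbf A_j^2,\qquad c_j=e^{-u}\left(\frac u{6j}\right)^{2j}.
$$

List $\mathcal C$ as $y_1,\dots,y_k$ in nondecreasing order of $F$, and let $U_i=\{y_1,\dots,y_i\}$. By Cauchy–Schwarz,
$$
\sum_{x,y\in U_i}\mathbf A_j^2(x,y)=\|\mathbf A_j\mathbf 1_{U_i}\|_2^2\ge i^2/m .
$$
Each diagonal entry of $\mathbf A_j^2$ equals $1/V(j)$. Hence
$$
F(y_i)\ge\frac1i\sum_{\substack{x,y\in U_i\\x\ne y}}\mathbf P_\delta(x,y)\ge c_j\left(\frac im-\frac1{V(j)}\right).
$$

Set $\ell_i=\max\{0,\lceil\log_2(2s/i)\rceil\}$ and $j_i=\min\{d,3(r+\ell_i)\}$. Lemma A.2(b) gives $V(j_i)\ge\min\{m,2m/i\}$. Thus, for $i\ge2$,
$$
F(y_i)\ge c_{j_i}\,\frac{i}{2m}.
$$
This also holds for $i=1$, because $j_1=d$, all entries of $\mathbf A_d^2$ equal $1/m$, and $k\ge2$.

Using $j_i\le3r(1+\ell_i)$ and $r\lesssim\Lambda$, we obtain
$$
\log\frac1{F(y_i)}\le\Lambda+\ell_i+r+6r(1+\ell_i)\log\frac{18(1+\ell_i)r}{u}\lesssim(1+\ell_i)^2\left(\Lambda+r\log\frac ru\right).
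$$
For each $\ell\ge1$, at most $4s2^{-\ell}$ indices have $\ell_i\ge\ell$. Therefore $\sum_i(1+\ell_i)^2\lesssim k+s$. ∎

### B.2 Upper Bounds in Theorems 2 and 4

*Upper bound in Theorem 2.* Suppose first that $d\delta\le r$, so $\delta\le1$. Apply Lemma B.1 with $G(y)=e^{-d\delta}$ for $y\in S$ and $G(y)=\sum_{x\in S}\mathbf P_\delta(x,y)$ for $y\notin S$.

Define $F$ from the set $\mathcal C=S\cup\{Y\}$. The event $Y\notin S$ says that $Y$ occurs exactly once among the $n+1$ draws, and on this event $G(Y)=F(Y)$. Exchangeability, as in the Good–Turing argument (Good, 1953), gives
$$
\mathbb E\left[\mathbf 1\{Y\notin S\}\log\frac1{G(Y)}\right]=\frac1{n+1}\,\mathbb E\sum_{y\text{ occurring once}}\log\frac1{F(y)}.
$$
The sum is empty if $|\mathcal C|=1$. By Lemma B.2 and $\mathbb E|\mathcal C|\le s+1$, the right side is $\lesssim\kappa\{\Lambda+r\log(r/(d\delta))\}$. The event $Y\in S$ contributes at most $d\delta$. This proves the bound when $d\delta\le r$.

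For $\delta>r/d$, the semigroup property gives $\widehat P_\delta\ge(1-p_\delta)^d\widehat P_{r/d}$. The bound then follows from the case $\delta=r/d$ and (A.4). ∎

*Upper bound in Theorem 4.* The estimator $\widehat P_{\kappa r/d}$ is $0$-fitted, and its risk is $\lesssim\kappa\{\Lambda+r\log(1/\kappa)\}$.

For $\varepsilon>0$, let $\lambda=\min\{\kappa,\varepsilon\}/2$ and $Q=(1-\lambda)\widehat P_0+\lambda\pi$. Then $\mathrm{KL}(\widehat P_0\|Q)\le-\log(1-\lambda)\le2\lambda\le\varepsilon$, so $Q$ is $\varepsilon$-fitted with $\delta=0$. Apply Lemma B.1 with $G=1-\lambda$ on $S$ and $G=n\lambda/m$ elsewhere. By (1),
$$
\mathcal R(Q)\le\kappa\left(4+\Lambda+\log_+\frac\kappa\varepsilon\right). \tag{B.1}
$$
Take the better of the two estimators, and note that $\mathcal M_{\rm tok}\le\mathcal M_{\rm unif}$. ∎

## C Proofs of the Lower Bounds

### C.1 Uniform Noise: Theorem 2, Corollary 3 and Theorem 4

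We use one frequent state and a diffuse remainder, a standard shape in missing-mass lower bounds (compare [YC, Theorem 8]). Fix a state $x_\star$ and let
$$
P^\star=(1-\kappa/16)\,\mathbf 1_{x_\star}+(\kappa/16)\,\pi .
$$
Then $\mathfrak s_n(P^\star)\le1+s/16\le s$. Write $z_\delta=e\,d\,p_\delta/r$.

**Lemma C.1.** *With probability at least $1/2$ under $P^\star$, there is a set $A$ with $P^\star(A)\ge\kappa/128$ such that*
$$
\widehat P_\delta(A)\le2\kappa z_\delta^{\,r/3}\qquad\text{for every }\delta\text{ with }z_\delta\le\kappa^{3/4}.
$$

*Proof.* By Markov's inequality, with probability at least $1/2$, at most $s/8$ observations differ from $x_\star$. Let $A$ consist of the states at distance at least $r$ from each of these observations and at least $r'=\max\{r,2\}$ from $x_\star$.

The first condition excludes $\pi$-mass at most $(s/8)V(r-1)/m\le1/8$. The second excludes at most $1/s\le1/2$ if $r\ge2$, and $V(1)/m\le3/4$ if $r=1$. Thus $\pi(A)\ge1/8$.

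By (A.3), $\widehat P_\delta(A)\le z_\delta^{\,r'}+\kappa z_\delta^{\,r}$. The claim follows because $z_\delta^{4/3}\le\kappa\le1$ and $r'-4/3\ge r/3$. ∎

*Lower bound in Theorem 2.* We bound each of the three terms by a multiple of the risk. A point mass $P_0$ has loss $-d\log(1-p_\delta)$, which handles the first term by (A.4). The second term is handled by (2).

For the third term, we may assume $d\delta<r$. Put $z=z_\delta$. Since $p_\delta\le\delta$, we have $z<e$, and the term is at most $\kappa r\log(e/z)$. If $z>\kappa^{3/4}$, then
$$
\kappa r\log(e/z)\le rz^{4/3}\log(e/z)\lesssim rz\lesssim d\delta\lesssim d\min\{\delta,\log K\},
$$
which is the first term. If $z\le\kappa^{3/4}$, then Lemma C.1 and (A.1) give
$$
\mathcal R(\widehat P_\delta)\ge\frac\kappa{256}\left(\frac r3\log\frac1z-7\right).
$$
Since $\kappa r\lesssim\kappa\Lambda\lesssim\mathcal R(\widehat P_\delta)$, this proves the claim. ∎

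*Proof of Corollary 3.* Let $b=((1-e^{-1/n})/K)^d\le1/n$. Every entry of $\widehat P_{1/n}$ is at least $b$. Under this condition and (3), [YC, Lemma A.13] states that
$$
\mathrm{KL}(P_0\|Q)\le2\,\mathrm{KL}(P_0\|\widehat P_{1/n})+C'\,\mathrm{KL}(\widehat P_{1/n}\|Q),
$$
where $C'$ depends only on $C$. Since $d/n\lesssim\kappa\Lambda$, Theorem 2 gives $\mathcal R(Q)\lesssim\kappa\{\Lambda+r\log_+(rn/d)\}$.

Conversely, Lemma A.1(b) gives $Q(A)\le(2+2C)\widehat P_{1/n}(A)$ for every set $A$. Also $d/n\lesssim\kappa\Lambda\lesssim\mathcal R(Q)$ by (2). The preceding argument for the third term therefore applies to $Q$ and gives the matching lower bound.

It remains to check that $r\log n\lesssim\Lambda+r\log_+(rn/d)$. For $r\ge2$, this follows from $r\log(d/r)\le2\Lambda$. For $r=1$, we have $n\ge s\ge m/V(1)\ge2^{d-1}/d$. Hence $n\ge d^2$ once $d\ge12$, and $\log n\lesssim1+\log_+(n/d)$ for all $d$. ∎

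*Lower bound for $\mathcal M_{\rm unif}$ in Theorem 4.* By (2), we may assume $\Gamma\ge C_0\Lambda$ for a large universal constant $C_0$. Since $r\lesssim\Lambda$, this makes $\kappa$ as small and $\Gamma$ as large as we wish. It also gives $\varepsilon\le\kappa e^{-\Gamma}$.

Work on the event of Lemma C.1, and let $\delta$ satisfy $\mathrm{KL}(\widehat P_\delta\|Q)\le\varepsilon$. If $z_\delta\le\kappa^{3/4}$, then $\widehat P_\delta(A)\le2\kappa^{1+r/4}\le2\kappa e^{-\Gamma/4}$. Lemma A.1(b) gives $Q(A)\le6\kappa e^{-\Gamma/4}$, and (A.1) gives $\mathrm{KL}(P^\star\|Q)\gtrsim\kappa\Gamma$.

If $z_\delta>\kappa^{3/4}$, put $w=\kappa\Gamma$. Since $\kappa$ is small,
$$
dp_\delta>r\kappa^{3/4}/e\ge2\kappa r\log(1/\kappa)\ge2w .
$$
Thus $\widehat P_\delta(x_\star)\le(1-p_\delta)^d\le e^{-2w}$. Moreover, $\varepsilon\le\kappa e^{-\Gamma}<we^{-2w}/8$. Lemma A.1(d) gives $Q(x_\star)<e^{-w}$, and Lemma A.1(c) gives $\mathrm{KL}(P^\star\|Q)\ge w/2-\kappa/16\gtrsim\kappa\Gamma$.

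In either case the loss is $\gtrsim\kappa\Gamma$ on an event of probability at least $1/2$. ∎

### C.2 Arbitrary Tokenwise Noise: Theorem 4

One frequent state no longer suffices, because a kernel could preserve its symbols and randomize all the others. We therefore make every constant word $\mathbf b=(b,\dots,b)$ frequent. This forces the kernel to be close to an isometry.

**Lemma C.2.** *Let $H\subseteq[K]^d$ contain the $K$ constant words, have at most $K+1$ elements, and have minimum distance at least $2$. Let $P_0=(1-a)\mathrm{Unif}(H)+a\nu$, where $a\le1/2$ and $\nu$ is any distribution. Let $\mathbf W\in\mathcal W_{\rm tok}$ and $\mu=\widehat P_0\mathbf W$. Suppose that, for some $T\ge a$,*
$$
\mathrm{KL}(P_0\|Q)\le T,\qquad \mathrm{KL}(\mu\|Q)\le\min\{T,\theta\},\qquad\theta:=\frac{e^{-3KT}}{36K}.
$$
*Then $\mu(h)\ge\theta$ for all $h\in H$. Moreover, there are permutations $f_1,\dots,f_d$ of $[K]$ such that the isometry $f(x)=(f_i(x^i))_{i\le d}$ satisfies*
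$$
\mathbf W\bigl(x,\{y:d_H(y,f(x))\ge k\}\bigr)\le(C_1K^3T/k)^k \tag{C.1}
$$
*for all $x$ and all integers $k\ge1$, where $C_1$ is universal.*

*Proof.* For $h\in H$ we have $P_0(h)\ge1/(3K)$. Lemma A.1(a) gives $Q(h)\ge e^{-3KT}/(9K)=4\theta$, and Lemma A.1(b) then gives $\mu(h)\ge\theta$.

Put $\ell_i(b)=-\log\max_cW_i(c,b)$ and $\lambda_b=\sum_i\ell_i(b)$. Since $\mu(\mathbf b)\le e^{-\lambda_b}$, we have
$$
\lambda_b\le\log(1/\theta).
$$

For a second bound, let $B$ be the sphere of radius one around $\mathbf b$. It is disjoint from $H$, so $P_0(B)\le T$. Two applications of Lemma A.1(b) give $Q(B)\le4T$ and $\mu(B)\le10T$. Whenever $\mathbf W(x,\mathbf b)>0$,
$$
\mathbf W(x,B)=\mathbf W(x,\mathbf b)\sum_i\left(\frac1{W_i(x^i,b)}-1\right)\ge\mathbf W(x,\mathbf b)\,\lambda_b .
$$
Averaging over $x\sim\widehat P_0$ yields $\lambda_b\le10T/\theta$. Using this bound when $KT\le1$ and the first bound when $KT>1$, we obtain $\lambda_b\lesssim K^2T$.

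Now let $\ell_i=\sum_b\ell_i(b)$. If $\ell_i<1/2$, then the largest entry of each column of $W_i$ exceeds $1/2$. These entries lie in distinct rows, so they define a permutation $f_i$ with $1-W_i(c,f_i(c))\le\ell_i$ for all $c$. If $\ell_i\ge1/2$, let $f_i$ be the identity. In both cases $1-W_i(c,f_i(c))\le2\ell_i$. Since $\sum_i\ell_i=\sum_b\lambda_b\lesssim K^3T$, (C.1) follows from (A.3). ∎

*Lower bound for $\mathcal M_{\rm tok}$ in Theorem 4.* Since $V(1)<dK$ and $s\le K^{d-1}/d$, we have $r\ge2$. Hence $\Lambda\ge(r/2)\log K$. By (2), we may again assume $\Gamma\ge C_0\Lambda$. This now gives $\kappa\le K^{-C_0/2}$, as well as $\varepsilon\le\kappa e^{-\Gamma}$.

In Lemma C.2, let $H$ be the set of constant words, and take $\nu=\pi$, $a=\kappa/16$ and $T=\kappa\Gamma$. Then $\mathfrak s_n(P_0)\le K+s/16\le s$. With probability at least $1/2$, $|S|\le K+s/8\le5s/8$. We show that $\mathrm{KL}(P_0\|Q)\gtrsim T$ on this event.

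We may assume $\mathrm{KL}(P_0\|Q)\le T$. Let $\mathbf W$ be the kernel to which $Q$ is fitted. For large $C_0$ we have $\kappa\le1/(36K)$, so $\varepsilon\le\min\{T,\theta\}$ and the lemma applies.

Let $A=\{y:d_H(y,f(S))\ge r\}$. Then $\pi(A)\ge1-|S|V(r-1)/m\ge3/8$, so $P_0(A)\ge\kappa/128$. For large $C_0$, (C.1) and $r\ge2$ give
$$
\mu(A)\le\bigl(C_1K^3\kappa\log(1/\kappa)\bigr)^r\le\kappa^{3r/4}\le\kappa^{1+r/4}\le\kappa e^{-\Gamma/4}.
$$
Lemma A.1(b) gives $Q(A)\le4\kappa e^{-\Gamma/4}$, and (A.1) completes the proof. ∎

## D Proof of Theorem 5

Throughout this appendix $K$ is fixed, and $T=\kappa d\log(1/\kappa)$ is the normalization in the theorem. Since $\kappa\to0$, we have $T=o(d)$ and $\kappa\Lambda=O(\kappa d)=o(T)$. Write $\Delta=\Delta_K(R)$, so that $0<\Delta\le1-1/K$.

We need the classical continuity of $\Delta_K$ on $(0,1)$ (Manin, 1981), whose proof we recall. For $0<R_1<R_2<1$, keeping only $d'=\lfloor R_1d/R_2\rfloor$ coordinates of a code shows that
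$$
\mathsf D(d',K^{R_2d'})\ge\mathsf D(d,K^{R_1d})-(d-d').
$$
Hence $0\le\Delta_K(R_1)-\Delta_K(R_2)\le1-R_1/R_2$. Since $\mathsf D(d,t)$ is monotone in $t$, it follows that, whenever $t_d\to\infty$ and $d^{-1}\log_Kt_d\to R$,
$$
\limsup_{d\to\infty}\frac{\mathsf D(d,t_d)}d\le\Delta,\qquad\text{with equality if }R>0. \tag{D.1}
$$
For $R=0$, the inequality is the Plotkin bound.

### D.1 Upper Bound

By (B.1), the upper limit is at most $\beta$. It remains to bound the risk of $\widehat P_\kappa$, for which we sharpen the nearest-neighbor estimate of [YC, Lemma A.10].

Fix $\eta\in(0,1)$, and put $D=\mathsf D(d,\eta s)$ and $\rho=d_H(Y,S)$. Among $n+1$ draws, those at distance greater than $D$ from all the others form a code of minimum distance greater than $D$. There are fewer than $\eta s$ of them. By exchangeability, $\mathbb P(\rho>D)\le\eta\kappa$. Together with (1), this gives $\mathbb E\rho\le\kappa(D+\eta d)$.

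Apply Lemma B.1 with $G(y)=\max_{x\in S}\mathbf P_\kappa(x,y)$. Since $G(Y)\ge e^{-d\kappa}(\kappa/(2K))^\rho$,
$$
\mathcal R(\widehat P_\kappa)\le3\kappa+d\kappa+\kappa(D+\eta d)\log(2K/\kappa).
$$
Divide by $T$, use (D.1), and let $\eta\to0$. This gives $\limsup_d\mathcal R(\widehat P_\kappa)/T\le\Delta$.

### D.2 Lower Bound

It suffices to treat $\mathcal W_{\rm tok}$. Fix $\gamma>0$, small in terms of $K$ and $R$, and set
$$
a=(1-\gamma)\kappa,\qquad k=\lceil(\Delta-(K+1)\gamma)d\rceil .
$$
We use $P_0=(1-a)\mathrm{Unif}(H)+a\nu$ as in Lemma C.2, with $H$ and $\nu$ chosen below. For large $d$, we have $\mathfrak s_n(P_0)\le K+1+(1-\gamma)s\le s$, $a\le T$, and $\varepsilon\le\min\{T,\theta\}$, where $\theta=e^{-o(d)}$. Lemma C.2 therefore applies whenever $Q$ is $\varepsilon$-fitted and $\mathrm{KL}(P_0\|Q)\le T$.

We claim that $H$ and $\nu$ can be chosen so that the following holds with probability $1-o(1)$, along a subsequence of $d$ if $R>0$. Whenever the lemma applies, its isometry $f$ satisfies
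$$
\nu(A)=1-o(1),\qquad A:=\{y:d_H(y,f(S))\ge k\}. \tag{D.2}
$$
The $o(1)$ terms do not depend on the estimator.

Assume the claim. Since $T/k=O(\kappa\log(1/\kappa))$, (C.1) gives $\mu(A)\le\kappa^{(1-o(1))k}$. Lemma A.1(b) then gives $Q(A)\le2\kappa^{(1-o(1))k}+2\varepsilon$. Since $P_0(A)\ge(1-\gamma-o(1))\kappa$, Lemma A.1(a) yields
$$
\mathrm{KL}(P_0\|Q)\ge\bigl((1-\gamma)\min\{k/d,\beta\}-o(1)\bigr)\,T .
$$
The same bound is trivial when $\mathrm{KL}(P_0\|Q)>T$. Taking expectations, letting $d\to\infty$, and then letting $\gamma\to0$ proves the theorem.

We now prove the claim. In both cases below we use that $|S|\le sd$ with probability at least $1-1/d$, by (1).

**The case $R=0$.** Let $H$ be the set of constant words and let $\nu=\pi$. Hoeffding's inequality gives $V(k-1)/m\le e^{-2\gamma^2d}$. Since $s=e^{o(d)}$, we obtain $\pi(A)\ge1-sd\,e^{-2\gamma^2d}=1-o(1)$. No subsequence is needed.

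**The case $R>0$.** Here the rare states lie on an optimal code. An isometry $f$ could move observed codewords closer to unobserved ones. We rule this out by adding one word that removes the symmetries of $H$.

Let $H$ consist of the constant words and a word $\mathbf v$ in which each symbol $b$ has frequency $\phi_b+o(1)$, where $\phi_b=2b/(K(K+1))$. The normalized distances within $H$ are $0$, $1$ and $1-\phi_b+o(1)$ for $b\in[K]$. Their $K+2$ limits are distinct, and the limit $1-\phi_b$ belongs only to the pair $\{\mathbf v,\mathbf b\}$.

By (D.1), along a subsequence there are codes $\mathcal C$ with $|\mathcal C|\ge sd^2$ and minimum distance at least $(\Delta-\gamma)d$. A uniformly random translation modulo $K$ makes each codeword uniform. By Hoeffding's inequality and $\Delta\le1-1/K$, we may therefore translate $\mathcal C$ so that all but an $o(1)$ fraction of its words are at distance at least $(\Delta-\gamma)d$ from $H$. Let $\nu=\mathrm{Unif}(\mathcal C)$.

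We have $\mathbb E\sum_{x\notin H}\widehat P_0(x)^2\le1/n+1/|\mathcal C|\le2/s$. Hence, with probability $1-o(1)$,
$$
|S|\le sd,\qquad \max_{x\notin H}\widehat P_0(x)\le s^{-1/3}=e^{-\Omega(d)} .
$$
Work on this event, and suppose that Lemma C.2 applies.

Fix $h\in H$, so that $\mu(h)\ge e^{-o(d)}$. By (C.1) and $T=o(d)$, the observations $x$ with $d_H(f(x),h)\ge\gamma d$ contribute at most $e^{-d}$ to $\mu(h)$ for large $d$. The set $\{x:d_H(f(x),h)<\gamma d\}$ has diameter less than $2\gamma d$, so it contains at most one codeword. Its points outside $H$ thus contribute at most $e^{-\Omega(d)}$. These two contributions sum to less than $\mu(h)$, so some $h'\in H$ satisfies $d_H(f(h'),h)<\gamma d$.

Because $f$ is an isometry, the map $h\mapsto h'$ changes each distance by less than $2\gamma d$. For small $\gamma$, it must therefore preserve every pair $\{\mathbf v,\mathbf b\}$. Taking two values of $b$ shows that it fixes $\mathbf v$, and hence every $\mathbf b$. Thus $d_H(f(\mathbf b),\mathbf b)<\gamma d$ for all $b$. It follows that fewer than $K\gamma d$ of the permutations $f_i$ differ from the identity, and so $d_H(f(x),x)\le K\gamma d$ for every $x$.

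Finally, a $1-o(1)$ fraction of the codewords are both unobserved and at distance at least $(\Delta-\gamma)d$ from $H$. Since $S\subseteq H\cup\mathcal C$, each of them is at distance at least $(\Delta-\gamma)d$ from $S$, and hence at distance at least $k$ from $f(S)$. This proves (D.2) and the theorem. ∎
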